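# Why does GAN Training with Gradient Penalties Converge?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mescheder, Geiger and Nowozin proved that zero-centered gradient penalties make GAN training locally convergent, even for distributions supported on lower dimensional manifolds. Their argument combines eigenvalue bounds, a change of coordinates and a stability theorem for families of fixed points. In this paper, we replace these tools by one observation: the squared distance to the equilibria, minus a small multiple of the GAN loss, shrinks by a constant factor in every training step. Checking this takes two inequalities and a Taylor expansion. The proof is self-contained and treats both penalties, with simultaneous or alternating updates, at once. Under the original assumptions, it also gives a region of convergence that does not depend on the learning rate.

## 1. Introduction

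Generative Adversarial Networks (GANs) (Goodfellow et al., 2014) learn a distribution by training a generator against a discriminator. Because the two networks pull the loss in opposite directions, gradient based training can circle around an equilibrium without approaching it.

Mescheder et al. (2017) and Nagarajan & Kolter (2017) related this behavior to the spectrum of the Jacobian of the training dynamics. The latter proved local convergence when the generator and data distributions locally have the same support. Mescheder et al. (2018, Theorem 4.1) removed this restriction by adding a simplified form of the gradient penalty of Roth et al. (2017). Their theorem has since been adapted to Wasserstein GANs with other penalty measures (Kim et al., 2018), to unequal learning rates (Fiez & Ratliff, 2020) and to relativistic losses (Huang et al., 2024).

However, all proofs of the theorem that we know of pass through eigenvalues. Locating the eigenvalues can be done quickly (see, e.g., Wang & Chizat, 2023), but this leaves most of the work undone, because the equilibria form a curved manifold. One still has to flatten the manifold, follow the spectrum through this change of coordinates and through each discretization, and find a norm in which the transversal part of the update contracts.

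In this paper, we work in the original coordinates with the Lyapunov function

$$V=(\text{distance to the equilibria})^2-\epsilon\cdot(\text{GAN loss}),$$

where the loss is normalized to vanish at the equilibria. Table 1 compares the two proofs.

| Task | Mescheder et al. (2018) | This paper |
|---|---|---|
| Derivatives at the equilibrium | Lemmas D.1–D.6 | same computation, condensed |
| Damping of the generator | eigenvalue bounds (Theorem A.7) | the loss increases |
| Finite learning rates | spectra of two update operators (Lemmas A.4, A.5) | one Taylor expansion |
| Contracting quantity | norm adapted to the spectral radius | $V$ |
| Manifold of equilibria | local coordinates and a stability theorem (Remark A.6, Theorem A.3) | nearest point and a geometric series |

*Table 1. Ingredients of the two proofs. The numbers in the middle column refer to the original paper.*

The parts of $V$ have a history. The squared distance to a saddle point is the classical Lyapunov function of Kose (1956) and Uzawa (1958). Cherukuri et al. (2017) and Nagarajan & Kolter (2017) used the distance to a set of equilibria. Adding a small cross term to obtain exponential decay is the basic device of hypocoercivity (Villani, 2009), and Qu & Li (2018) used such a term for strongly convex problems with affine constraints. Seung (2019) subtracted a multiple of the payoff from the squared *velocity*, for continuous dynamics with isolated equilibria. These last two works are closest to ours in method. What we add is that the distance and the loss, taken together, handle a curved manifold of equilibria and finite step sizes directly.

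The paper makes three contributions:

- We give an explicit Lyapunov function for GAN training with gradient penalties.
- We use it to prove the full theorem of Mescheder et al. (2018) by calculus alone.
- We obtain the rate $(1-ch)^k$ on a single neighborhood for all small learning rates $h$.

The complete proof is in Section A of the supplementary material below.

## 2. Stability in GAN training

### 2.1. Background

We use the setting of Mescheder et al. (2018). The generator $G_\theta$ maps a latent variable $z\sim p(z)$ to a sample with distribution $p_\theta$, and the data distribution is $p_{\mathcal D}$. The generator minimizes, and the discriminator $D_\psi$ maximizes,

$$L(\theta,\psi)=\mathrm E_{p(z)}\big[f(D_\psi(G_\theta(z)))\big]+\mathrm E_{p_{\mathcal D}(x)}\big[f(-D_\psi(x))\big].$$

Adding a constant to $f$ does not affect training, so we take $f(0)=0$. For $\gamma>0$, the two gradient penalties are

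$$R_1=\frac\gamma2\,\mathrm E_{p_{\mathcal D}}\|\nabla_xD_\psi\|^2,\qquad R_2=\frac\gamma2\,\mathrm E_{p_\theta}\|\nabla_xD_\psi\|^2 .$$

We fix $i\in\{1,2\}$, write $w=(\theta,\psi)$, and denote the regularized gradient vector field by

$$v=(v_\theta,v_\psi)=\big(-\nabla_\theta L,\ \nabla_\psi L-\nabla_\psi R_i\big).$$

With learning rate $h>0$, simultaneous gradient descent moves $w$ to $w+hv(w)$. Alternating gradient descent first sets $\theta^+=\theta+hv_\theta(\theta,\psi)$ and then $\psi^+=\psi+hv_\psi(\theta^+,\psi)$.

### 2.2. The Dirac-GAN

The idea can be seen in the Dirac-GAN of Mescheder et al. (2018), where $p_\theta=\delta_\theta$, $p_{\mathcal D}=\delta_0$ and $D_\psi(x)=\psi x$. For illustration, let $f(t)=t$. Then $L=\theta\psi$, and the continuous training dynamics are $\dot\theta=-\psi$, $\dot\psi=\theta-\gamma\psi$. Hence

$$\frac{\mathrm d}{\mathrm dt}(\theta^2+\psi^2)=-2\gamma\psi^2,\qquad \frac{\mathrm d}{\mathrm dt}L=\theta^2-\gamma\theta\psi-\psi^2 .$$

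The function $V=\theta^2+\psi^2-\gamma L$ therefore satisfies $\dot V=-\gamma V$. For $\gamma<2$ it is positive definite, so training converges exponentially fast.

### 2.3. Where does the progress come from?

The distance to the equilibrium decreases as long as the discriminator is wrong. It stalls when $\psi=0$, even if the generator is still wrong. At such a moment, however, the generator receives no gradient. Only the discriminator moves, and so the loss goes up. Subtracting a little of the loss from the squared distance thus records progress in both situations. The same two effects are present in general GANs.

## 3. General convergence results

### 3.1. Assumptions

Let

$$H(\psi)=\mathrm E_{p_{\mathcal D}}\big[D_\psi^2+\|\nabla_xD_\psi\|^2\big],\qquad g(\theta)=\mathrm E_{p_\theta}\big[\nabla_\psi D_\psi|_{\psi=\psi^*}\big],$$

and define the reparameterization manifolds

$$\mathcal M_G=\{\theta\mid p_\theta=p_{\mathcal D}\},\qquad \mathcal M_D=\{\psi\mid H(\psi)=0\}.$$

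The hypotheses on the equilibrium $w^*=(\theta^*,\psi^*)$ are those of Mescheder et al. (2018).

**Assumption I.** The generator satisfies $p_{\theta^*}=p_{\mathcal D}$, and $D_{\psi^*}$ vanishes on a neighborhood of $\operatorname{supp}p_{\mathcal D}$.

**Assumption II.** $f'(0)\ne0$ and $f''(0)<0$.

**Assumption III.** Within small open balls around $\theta^*$ and $\psi^*$, the sets $\mathcal M_G$ and $\mathcal M_D$ are $\mathcal C^1$-submanifolds. Their tangent spaces $T_G$ and $T_D$ at these points satisfy

1. $\partial_b^2H(\psi^*)\neq0$ for every $b\notin T_D$,
2. $\partial_a g(\theta^*)\neq0$ for every $a\notin T_G$.

We also keep the smoothness conventions implicit in the original. The derivatives of $f$, $G$ and $D$ used below exist and commute with expectations, and near $w^*$ the loss $L$ is $\mathcal C^2$ and the field $v$ is $\mathcal C^1$.

### 3.2. Convergence

Let $\mathcal M$ be the part of $\mathcal M_G\times\mathcal M_D$ inside the balls of Assumption III, and let $d(w)$ be the Euclidean distance from $w$ to $\mathcal M$.

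**Theorem 3.1.** *Under Assumptions I, II and III, there are constants $h_0,\delta,c,A>0$ with $ch_0<1$ for which the following holds. Let $0<h\le h_0$ and $\|w_0-w^*\|<\delta$. With either penalty, the iterates $w_k$ of simultaneous or alternating gradient descent converge to a point $w_\infty\in\mathcal M_G\times\mathcal M_D$, and*

$$\|w_k-w_\infty\|\le A\,(1-ch)^k\,d(w_0)\qquad\text{for all }k\ge0 .$$

This contains Theorem 4.1 of Mescheder et al. (2018). In addition, $\delta$, $c$ and $A$ are independent of $h$. Section B shows that the proof also covers their extensions to weighted penalties and to $f(t)=t$.

## 4. Conclusion

Local convergence of GAN training with gradient penalties follows from two facts. An error in the discriminator makes the distance to the equilibria fall, and an error in the generator alone makes the loss rise. Combining them gives a function that contracts in every step. The constant $c$ obtained in this way is not sharp, and the spectrum remains the right tool for computing the exact asymptotic rate.

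## References

Cherukuri, A., Gharesifard, B., and Cortés, J. Saddle-point dynamics: conditions for asymptotic stability of saddle points. *SIAM J. Control Optim.* 55(1):486–511, 2017.

Fiez, T. and Ratliff, L. Gradient descent-ascent provably converges to strict local minmax equilibria with a finite timescale separation. arXiv:2009.14820, 2020.

Goodfellow, I., et al. Generative adversarial nets. *NIPS*, 2014.

Huang, Y., Gokaslan, A., Kuleshov, V., and Tompkin, J. The GAN is dead; long live the GAN! A modern GAN baseline. *NeurIPS*, 2024. arXiv:2501.05441.

Kim, C., Park, S., and Hwang, H. J. Local stability and performance of simple gradient penalty $\mu$-Wasserstein GAN. arXiv:1810.02528, 2018.

Kose, T. Solutions of saddle value problems by differential equations. *Econometrica* 24:59–70, 1956.

Mescheder, L., Nowozin, S., and Geiger, A. The numerics of GANs. *NIPS*, 2017.

Mescheder, L., Geiger, A., and Nowozin, S. Which training methods for GANs do actually converge? *ICML*, 2018. arXiv:1801.04406.

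Nagarajan, V. and Kolter, J. Z. Gradient descent GAN optimization is locally stable. *NIPS*, 2017. arXiv:1706.04156.

Qu, G. and Li, N. On the exponential stability of primal-dual gradient dynamics. arXiv:1803.01825, 2018.

Roth, K., Lucchi, A., Nowozin, S., and Hofmann, T. Stabilizing training of generative adversarial networks through regularization. *NIPS*, 2017.

Seung, H. S. Convergence of gradient descent-ascent analyzed as a Newtonian dynamical system with dissipation. arXiv:1903.02536, 2019.

Uzawa, H. Gradient method for concave programming, II. In *Studies in Linear and Non-linear Programming*. Stanford University Press, 1958.

Villani, C. Hypocoercivity. *Mem. Amer. Math. Soc.* 202(950), 2009.

Wang, G. and Chizat, L. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

---

# Supplementary Material

## A. Convergence proof

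We begin with the derivatives at the equilibrium. This computation is due to Mescheder et al. (2018), who build on Nagarajan & Kolter (2017). We carry it out in full.

**Lemma A.1.** *The functions $L$, $\nabla L$ and $v$ vanish on $\mathcal M$. Moreover,*

$$\nabla^2L(w^*)=\begin{pmatrix}0&B^{\mathsf T}\\ B&*\end{pmatrix},\qquad v'(w^*)=\begin{pmatrix}0&-B^{\mathsf T}\\ B&-Q\end{pmatrix},$$

*where $Ba\ne0$ for $a\notin T_G$ and $b^{\mathsf T}Qb>0$ for $b\notin T_D$. The starred block will not be needed.*

*Proof.* By the chain rule,

$$\begin{aligned}
\nabla_\theta L&=\mathrm E_{p(z)}\big[f'(D_\psi(G_\theta(z)))\,\nabla_\theta G_\theta(z)^{\mathsf T}\,\nabla_xD_\psi(G_\theta(z))\big],\\
\nabla_\psi L&=\mathrm E_{p_\theta}\big[f'(D_\psi)\nabla_\psi D_\psi\big]-\mathrm E_{p_{\mathcal D}}\big[f'(-D_\psi)\nabla_\psi D_\psi\big],\\
\nabla_\psi R_i&=\gamma\,\mathrm E\big[\nabla_{\psi,x}D_\psi\,\nabla_xD_\psi\big],
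\end{aligned}$$

where the last expectation is over $p_{\mathcal D}$ or $p_\theta$. On $\mathcal M$ we have $p_\theta=p_{\mathcal D}$, and almost surely $D_\psi=0$ and $\nabla_xD_\psi=0$. So $L$ and all three gradients vanish there.

*Fix $\psi=\psi^*$ and vary $\theta$.* For almost every $z$, the point $G_{\theta^*}(z)$ lies in $\operatorname{supp}p_{\mathcal D}$. For each such $z$, Assumption I makes $D_{\psi^*}$ and $\nabla_xD_{\psi^*}$ vanish at $G_\theta(z)$ for all $\theta$ near $\theta^*$. Differentiating under the expectation over $z$, we find that $\nabla_\theta L$ and $\nabla_\psi R_i$ have derivative $0$ at $\theta^*$, while $\nabla_\psi L$ has derivative $B=f'(0)g'(\theta^*)$. This gives the left blocks of both matrices. The upper right blocks follow from the symmetry of $\nabla^2L$. By Assumptions II and III, $Ba=f'(0)\,\partial_ag(\theta^*)\ne0$ for $a\notin T_G$.

*Fix $\theta=\theta^*$ and vary $\psi$.* The two penalties now coincide, and $-Q$ is the Hessian at $\psi^*$ of

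$$L-R_i=\mathrm E_{p_{\mathcal D}}\Big[f(D_\psi)+f(-D_\psi)-\frac\gamma2\|\nabla_xD_\psi\|^2\Big].$$

Here $f(t)+f(-t)=f''(0)t^2+o(t^2)$, and both $D_{\psi^*}$ and $\nabla_xD_{\psi^*}$ vanish on the support. With $\varphi=b^{\mathsf T}\nabla_\psi D_\psi|_{\psi=\psi^*}$, we obtain

$$b^{\mathsf T}Qb=\mathrm E_{p_{\mathcal D}}\big[-2f''(0)\,\varphi^2+\gamma\|\nabla_x\varphi\|^2\big],\qquad \partial_b^2H(\psi^*)=2\,\mathrm E_{p_{\mathcal D}}\big[\varphi^2+\|\nabla_x\varphi\|^2\big].\tag{1}$$

For $b\notin T_D$, the second expression is positive by Assumption III. Since $f''(0)<0<\gamma$, so is the first. ∎

A submanifold is locally closed, so every $w$ near $w^*$ has a nearest point $\bar w=(\bar\theta,\bar\psi)\in\mathcal M$. We choose any such point and write

$$u=w-\bar w=(a,b),\qquad d=d(w)=\|u\| .$$

Note that $\|\bar w-w^*\|\le2\|w-w^*\|$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to $w\to w^*$, uniformly in $h\in(0,1]$. Expanding around $\bar w$, where $L$, $\nabla L$ and $v$ vanish, and using the continuity of $\nabla^2L$ and $v'$, we get

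$$L(w)=O(d^2),\qquad \nabla L(w)=\nabla^2L(w^*)\,u+o(d),\qquad v(w)=v'(w^*)\,u+o(d).\tag{2}$$

The next lemma is the precise form of the two effects described in Section 2.3.

**Lemma A.2.** *There are $\mu,C>0$ such that, for $w$ near $w^*$,*

$$\langle u,v(w)\rangle\le-\mu\|b\|^2+o(d^2),\tag{3}$$

$$\langle\nabla L(w),v(w)\rangle\ge\tfrac\mu2\,d^2-C\|b\|^2 .\tag{4}$$

*Proof.* Since $\bar w$ is a nearest point, $a$ is normal to $\mathcal M_G$ at $\bar\theta$ and $b$ is normal to $\mathcal M_D$ at $\bar\psi$. By Lemma A.1 and compactness, the quadratic forms of $B^{\mathsf T}B$ and $Q$ are at least some $2\mu>0$ on the unit normal vectors at $\theta^*$ and $\psi^*$, respectively. The normal spaces of a $\mathcal C^1$-manifold vary continuously, so for $w$ near $w^*$

$$\|Ba\|^2\ge\mu\|a\|^2,\qquad b^{\mathsf T}Qb\ge\mu\|b\|^2 .$$

In $\langle u,v'(w^*)u\rangle$, the two terms containing $B$ cancel and leave $-b^{\mathsf T}Qb$. Together with (2), this proves (3).

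By (2) and Lemma A.1, both $\nabla L(w)$ and $v(w)$ have the form $(0,Ba)+O(\|b\|)+o(d)$. Since $\|a\|^2\ge d^2-\|b\|d$, there is $C_1>0$ such that, near $w^*$,

$$\langle\nabla L(w),v(w)\rangle=\|Ba\|^2+O(\|b\|d)+o(d^2)\ge\tfrac{3\mu}4d^2-C_1\|b\|d .$$

Now (4) follows from $C_1\|b\|d\le\frac\mu4d^2+\frac{C_1^2}\mu\|b\|^2$. ∎

**Proof of Theorem 3.1.** Choose $\epsilon>0$ so small that $\epsilon C\le2\mu$ and, using (2), $\epsilon|L|\le d^2/2$ near $w^*$. Then

$$V=d^2-\epsilon L\qquad\text{satisfies}\qquad \tfrac12d^2\le V\le2d^2 .\tag{5}$$

*One step.* For both algorithms, the step $s$ taken from $w$ satisfies

$$s=hv(w)+O(h^2d)=O(hd).\tag{6}$$

For simultaneous updates the first error term is zero. Alternating updates evaluate the locally Lipschitz function $v_\psi$ at distance $h\|v_\theta(w)\|=O(hd)$ from $w$, which changes the step by $O(h^2d)$.

Because $\bar w\in\mathcal M$, we have $d(w+s)\le\|u+s\|$. By (6), Taylor's theorem and $\nabla L(w)=O(d)$,

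$$\begin{aligned}
d(w+s)^2&\le d^2+2h\langle u,v(w)\rangle+O(h^2d^2),\\
L(w+s)&=L(w)+h\langle\nabla L(w),v(w)\rangle+O(h^2d^2).
\end{aligned}$$

We subtract $\epsilon$ times the second line from the first and insert (3) and (4). The coefficient of $\|b\|^2$ is $h(\epsilon C-2\mu)\le0$, so

$$V(w+s)\le V(w)-h\Big(\frac{\epsilon\mu}2-o(1)-O(h)\Big)d^2 .$$

Put $c=\epsilon\mu/16$. Choose $0<h_0<\min(1,1/c)$ and an open ball $U$ of radius $r$ around $w^*$, so small that for $w\in U$ and $h\le h_0$ all preceding statements apply and the bracket is at least $\epsilon\mu/4$. By (5) and (6), there is a constant $K>0$ such that, for these $w$ and $h$,

$$V(w+s)\le(1-2ch)V(w)\le(1-ch)^2V(w),\qquad \|s\|\le Kh\,d(w).\tag{7}$$

*All steps.* As in the original proof, we finish by summing a geometric series. Let $A=2K/c$ and $\delta=r/(1+A)$. If $w_0,\dots,w_k\in U$, then (5) and (7) give, for $j\le k$,

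$$d(w_j)\le2(1-ch)^jd(w_0),\qquad \|w_{j+1}-w_j\|\le2Kh(1-ch)^jd(w_0).\tag{8}$$

These steps have total length at most $A\,d(w_0)$, so

$$\|w_{k+1}-w^*\|\le(1+A)\|w_0-w^*\|<r .$$

By induction, (8) holds for all $j$. The iterates therefore converge to a point $w_\infty\in U$, and summing the steps with $j\ge k$ yields $\|w_k-w_\infty\|\le A(1-ch)^kd(w_0)$. Finally, $d(w_\infty)=0$ by (8). Points of $U$ have a nearest point in $\mathcal M$, so $w_\infty\in\mathcal M$. ∎

## B. Extensions

The GAN enters the proof only through Lemma A.1. The two extensions given by Mescheder et al. (2018) therefore reduce to checking that lemma.

**Remark B.1.** *Theorem 3.1 holds for $f(t)=t$ if Assumption II is dropped and $H$ is replaced by $\tilde H=\mathrm E_{p_{\mathcal D}}\|\nabla_xD_\psi\|^2$, both in the definition of $\mathcal M_D$ and in Assumption III.*

*Proof.* Now $L=\mathrm E_{p_\theta}D_\psi-\mathrm E_{p_{\mathcal D}}D_\psi$, so $L$ and $\nabla_\psi L$ vanish whenever $p_\theta=p_{\mathcal D}$. The gradients $\nabla_\theta L$ and $\nabla_\psi R_i$ vanish on $\mathcal M$ because $\nabla_xD_\psi=0$ almost surely. The derivatives at $w^*$ are computed as before, and (1) becomes $b^{\mathsf T}Qb=\frac\gamma2\partial_b^2\tilde H(\psi^*)$, which is positive for $b\notin T_D$. ∎

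**Remark B.2.** *Theorem 3.1 holds for the penalty*

$$R=\mathrm E_{p_\theta}\big[\omega_1(D_\psi)\|\nabla_xD_\psi\|^2\big]+\mathrm E_{p_{\mathcal D}}\big[\omega_2(D_\psi)\|\nabla_xD_\psi\|^2\big]$$

*with $\mathcal C^2$ weights satisfying $\omega_1(0)+\omega_2(0)>0$. This includes convex combinations of $R_1$ and $R_2$ and the penalty of Roth et al. (2017).*

*Proof.* Every term in the integrand of $\nabla_\psi R$ contains a factor $\nabla_xD_\psi$. As before, $\nabla_\psi R$ therefore vanishes on $\mathcal M$ and has $\theta$-derivative $0$ at $w^*$. Formula (1) holds with $\gamma=2(\omega_1(0)+\omega_2(0))$. ∎
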